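# Summability Characterizes the Unavoidable Convergence Curves of First-Order Convex Minimization in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed smooth convex function, suitably damped accelerated methods beat the worst-case rate $1/k^2$. We determine how far such improvements can go. Consider convex functions on a Hilbert space that attain their minimum and have $\nu$-Hölder subgradients, $0\le\nu\le1$. We give one method, which needs neither the smoothness parameters nor the optimal value, whose best errors $\delta_k$ satisfy $\sum_k (k^\nu\delta_k)^{2/(1+\nu)}<\infty$, with a dimension-free bound. In particular, its errors on Lipschitz functions are square summable. In infinite dimension the converse holds. If a nonincreasing sequence satisfies this summability condition, then every first-order method, even a randomized one, stays above that sequence at all iterations on some function, with probability arbitrarily close to one. The series determines the required squared distance to the minimizer up to absolute constants. For smooth functions and for Lipschitz functions we find the threshold distance exactly.

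*Keywords:* Convex Optimization, Oracle Complexity, Asymptotic Convergence Rates

## 1. Introduction

We consider the problem
$$
\min_{x\in\mathcal H} f(x), \tag{1}
$$
where $\mathcal H$ is a real Hilbert space, possibly $\mathbb R^n$, and $f$ is a continuous convex function that attains its minimum $f^*$. Fix a starting point $x_0$. For $\nu\in[0,1]$, write $f\in\mathscr F_\nu(L,R)$ if some minimizer $x^*$ satisfies $\|x_0-x^*\|\le R$ and
$$
\|g-g'\|\le L\|x-x'\|^\nu\qquad\text{for all } g\in\partial f(x),\ g'\in\partial f(x'),
$$
with $0^0=1$. The case $\nu=1$ is smooth optimization, and $\nu=0$ is nonsmooth Lipschitz optimization.

A *first-order method* queries points $x_0,x_1,\dots$ and receives a value and a subgradient at each. Every query is a measurable function of the earlier answers and, possibly, of a random seed. Its error is
$$
\delta_k=\min_{t\le k}f(x_t)-f^*.
$$

Classical complexity theory fixes $k$ and then chooses the hardest function for that $k$. A run of an algorithm, however, takes place on one function. This paper asks which entire sequences $(\delta_k)$ a single function can force.

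### 1.1 Worst-case Rates

In high dimension, the optimal error at a prescribed iteration $k$ is of order $LR^{1+\nu}k^{-(1+3\nu)/2}$ [9, 14, 15]. The universal methods of Lan [13] and Nesterov [16] attain this order without knowing $\nu$ or $L$. The exact constants are known at both ends of the scale, by work of Kim and Fessler [11] and Drori [5] for smooth functions, and of Drori and Teboulle [7] for Lipschitz functions.

### 1.2 Rates on a Fixed Function

For $\nu=1$, accelerated methods with enough damping satisfy $\sum_k k\delta_k<\infty$ [3] and $\delta_k=o(k^{-2})$ [1]. Our starting point is the paper of Peng, Liu and Wang [18]. They prove this summability for a monotone variant of the Nesterov–Spokoiny Acceleration (NSA), and deduce both $\delta_k=o(k^{-2})$ and
$$
\liminf_{k\to\infty}\ k^2\log k\,\log\log k\cdot\delta_k=0. \tag{2}
$$
This raises two questions. Can another method improve on (2)? Is there an analogous law without smoothness?

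Hinder and Jiang [10] recently showed that $o(k^{-2})$ cannot be replaced by any fixed faster rate, and proved the corresponding lower bound at $o(k^{-1/2})$ for Lipschitz functions. Their bounds hold along sparse subsequences, so they do not decide statements such as (2). They also give an $o(k^{-1/2})$ method for Lipschitz problems, even stochastic ones, by a compactness argument that requires finite dimension. When $f^*$ is known, Polyak's step size [19] gives $\sum_k\delta_k^2<\infty$.

Attainable convergence curves have also been studied for particular algorithms, notably GMRES [8] and gradient flow [21]. In the latter work, integrability is identified as the sharp condition in Hilbert space.

### 1.3 Our Contributions

A *curve* is a nonincreasing sequence $\varepsilon=(\varepsilon_k)_{k\ge0}$ of nonnegative numbers with $\varepsilon_0>0$. We call it **unavoidable** for a class of functions if, for every first-order method and every $\eta\in(0,1)$, some function in the class satisfies
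$$
\mathbb P(\delta_k\ge\varepsilon_k\text{ for all }k)\ge1-\eta .
$$
Put
$$
S_\nu(\varepsilon)=\sum_{k\ge0}\big((k+1)^\nu\varepsilon_k\big)^{2/(1+\nu)} .
$$

1. **Upper bound (Theorem 1).** One deterministic method satisfies $S_\nu(\delta)<\infty$ on every $f\in\mathscr F_\nu(L,R)$, for all $\nu,L,R$. It stores a constant number of vectors and does not know $\nu$, $L$ or $f^*$. When given $R$, it satisfies $S_\nu(\delta/L)\le CR^2$ with an absolute constant $C$.
2. **Converse (Theorem 2).** In infinite dimension, every curve with $S_\nu(\varepsilon/L)\le2^{-13}R^2$ is unavoidable for $\mathscr F_\nu(L,R)$. Thus a curve is unavoidable for some finite $R$ if and only if $S_\nu(\varepsilon)<\infty$.
3. **Exact thresholds (Theorem 3).** For smooth functions and for Lipschitz functions in infinite dimension, we find the exact radius at which any given curve becomes unavoidable. As an application, the minimax value of $\sum_k k\delta_k$ on $\mathscr F_1(L,R)$ is exactly $2LR^2$.

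For $\nu=1$, the summability in item 1 is known, and our contribution is its converse and exact form. For $\nu<1$, we know of no earlier method that attains it without $f^*$. Table 1 gives a comparison.

| Work | Class | Upper bound | Lower bound holds at |
|---|---|---|---|
| [9, 13, 14, 16] | $0\le\nu\le1$ | $O(k^{-(1+3\nu)/2})$ | one prescribed $k$ |
| [5, 7, 11] | smooth; Lipschitz | exact worst-case error | one prescribed $k$ |
| [19] | Lipschitz | $\sum\delta_k^2<\infty$, given $f^*$ | N/A |
| [1, 3, 18] | smooth | $\sum k\delta_k<\infty$ | N/A |
| [10] | smooth; Lipschitz | $o(k^{-1/2})$ (Lipschitz, finite dimension) | infinitely many $k$ |
| **This work** | $0\le\nu\le1$ | $S_\nu(\delta)<\infty$, without $f^*$ | **every $k$** |

*Table 1. Guarantees for first-order convex minimization.*

Throughout, $C$ denotes an absolute constant that may change from line to line, and
$$
p=\frac2{1+\nu},\qquad q=\frac{1+3\nu}{1+\nu}=1+\nu p=3-p .
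$$
Hence $p,q\in[1,2]$ and $S_\nu(\varepsilon)=\sum_k(k+1)^{q-1}\varepsilon_k^p$.

## 2. A Universal Method with Summable Errors

The method runs in stages. A stage starts at an anchor $c$ and tries to lower $f$ by a target amount $D$. Whenever it nearly succeeds, it raises the target. As in NSA, subgradients are taken on the segment between two running sequences. The individual step is an accelerated level step in the sense of [4, 13], and descent level methods go back to [2].

Two further devices are needed. First, all past information is kept in a vector $z$ that is normalized by $D$, so it stays valid when the target grows. This avoids paying separately for every guess of $f^*$. A related radial rescaling appears in [20]. Second, a stage returns a point only after the target that produced it has been shown to be attainable. This makes the anchors approach every minimizer.

Fix $\theta=1/32$.

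> **Algorithm 1: $\mathrm{Stage}(c,D_0,T)$**
>
> **Initialize:** $z=0$, $x=c$, $j=0$, $i=1$. Write $D_j=(1-\theta)^{-j}D_0$.
>
> **Repeat** the following step $T$ times.
>
> 1. Set $\alpha=2/(i+1)$ and $y=(1-\alpha)x+\alpha(c+D_jz)$. Query $f(y)$ and $g\in\partial f(y)$.
> 2. Let $Z=\{w:\ \langle z,w-z\rangle\ge0,\ \ f(y)+\langle g,c+D_jw-y\rangle\le f(c)-D_j\}$. If $Z=\emptyset$, leave the loop. Otherwise replace $z$ by the point of least norm in $Z$.
> 3. Replace $x$ by $(1-\alpha)x+\alpha(c+D_jz)$. Query $f(x)$.
> 4. If $f(x)\le f(c)-(1-\theta)D_j$, set $b_j=x$, increase $j$ by one, and reset $i=1$. Otherwise increase $i$ by one.
>
> **Return** $b_{j-2}$ if $j\ge2$, and $c$ otherwise.

> **Algorithm 2: Rescaled Level Acceleration**
>
> **Input:** $x_0$ and any $\rho>0$.
>
> Query $f(x_0)$ and $g_0\in\partial f(x_0)$. Stop if $g_0=0$. Set $c_0=x_0$.
>
> **For** $m=0,1,2,\dots$, set $c_{m+1}=\mathrm{Stage}(c_m,\ 8^{-m}\rho\|g_0\|,\ 2^m)$.

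Line 2 projects the origin onto the intersection of two half-spaces, which can be done in closed form. Only the last two points $b_j$ need to be stored. Both queries of each step are counted in the index $k$ of $\delta_k$.

**Theorem 1.** *Let $\mathcal H$ be any real Hilbert space. For every $\nu\in[0,1]$ and $f\in\mathscr F_\nu(L,R)$, the values $f(c_m)$ in Algorithm 2 are nonincreasing, and*
$$
\sum_{k\ge0}\left(\frac{(k+1)^\nu\delta_k}{L}\right)^{\frac2{1+\nu}}\le C\max\{\rho,R\}^2\left(1+\log_+\frac R\rho\right)^2 . \tag{3}
$$
*In particular, $\delta_k=o(k^{-(1+3\nu)/2})$.*

For $\nu=0$ and $\rho=R$, inequality (3) reads $\sum_k\delta_k^2\le CL^2R^2$. The classical guarantee bounds only $\sup_k(k+1)\delta_k^2$ by this quantity.

The proof uses three lemmas about a single stage. The steps taken with a given value of $j$ form *epoch* $j$. Let $J$ be the final value of $j$, so that epochs $0,\dots,J-1$ are completed. Let $c^+$ be the returned point, and put $\Gamma=f(c)-f^*$ and $\Gamma^+=f(c^+)-f^*$. For $D>0$, define
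$$
W(D)=\{w:\ f(c+Dw)\le f(c)-D\}.
$$
Difference quotients of a convex function are nondecreasing, so $W(D')\subseteq W(D)$ whenever $D'\ge D$. In particular,
$$
(x^*-c)/\Gamma\in W(D)\qquad\text{if }0<D\le\Gamma. \tag{4}
$$

**Lemma 1.** *Throughout epoch $j$, we have $W(D_j)\subseteq Z$ and*
$$
\langle z,w\rangle\ge\|z\|^2\qquad\text{for all }w\in W(D_j). \tag{5}
$$
*Every update $z\to z^+$ satisfies $\|z^+\|^2\ge\|z\|^2+\|z^+-z\|^2$.*

*Proof.* Inequality (5) holds for $z=0$. Suppose it holds before a step. Every $w\in W(D_j)$ then satisfies the first constraint of $Z$, and it satisfies the second by the subgradient inequality. The least-norm point $z^+$ obeys $\langle z^+,w-z^+\rangle\ge0$ on $Z$, so (5) is preserved. It is also preserved when $j$ increases, because $W(D_j)$ shrinks. The last claim follows from $\langle z,z^+-z\rangle\ge0$. ∎

The next lemma gives the descent property of the anchors.

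**Lemma 2.** *If $c^+\ne c$, then $\Gamma^+<\Gamma$ and*
$$
\|c^+-x^*\|^2\le\|c-x^*\|^2-\frac{\Gamma}{2(\Gamma-\Gamma^+)}\|c^+-c\|^2 .
$$

*Proof.* Here $J\ge2$. Put $D=D_{J-2}$. Completion of epoch $J-2$ gives $\Gamma-\Gamma^+\ge(1-\theta)D\ge D/2$. Completion of epoch $J-1$ gives $f(b_{J-1})\le f(c)-D$, and hence $D\le\Gamma$.

By (4) and (5), every $z$ computed in epoch $J-2$ lies in the convex set
$$
\{z:\ \langle z,x^*-c\rangle\ge\Gamma\|z\|^2\}.
$$
The first step of an epoch has $\alpha=1$. Thus $c^+=c+D\bar z$, where $\bar z$ is a convex combination of these vectors. Consequently
$$
\|c^+-x^*\|^2=\|c-x^*\|^2-2D\langle\bar z,x^*-c\rangle+D^2\|\bar z\|^2\le\|c-x^*\|^2-\Big(\frac{2\Gamma}D-1\Big)\|c^+-c\|^2 .
$$
Finally, $2\Gamma/D-1\ge\Gamma/D\ge\Gamma/(2(\Gamma-\Gamma^+))$. ∎

Apart from two degenerate cases, a stage fails to contract the error only when all much better points are far away.

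**Lemma 3.** *At least one of the following holds.*

- **(A)** $\Gamma^+\le\Gamma/8$.
- **(B)** $\Gamma\le2D_0$.
- **(C)** $T\le64\log(\Gamma/D_0)$.
- **(D)** $T^q(\Gamma/L)^p\le2^{18}\|u-c\|^2$ *for every $u$ with $f(u)-f^*\le\theta\Gamma$.*

*Proof.* Suppose first that $D_J>(1-\theta)\Gamma$. If $J\le1$, then $\Gamma\le(1-\theta)^{-2}D_0$, which gives (B). If $J\ge2$, then
$$
\Gamma-\Gamma^+\ge(1-\theta)^3D_J\ge(1-4\theta)\Gamma,
$$
which gives (A).

Now suppose that $D_J\le(1-\theta)\Gamma$. By (4) and Lemma 1, $Z$ is never empty, so all $T$ steps are performed. Since $D_0e^{\theta J}\le D_J\le\Gamma$, the inequality $J\ge T/2$ would give (C). We may therefore assume $J<T/2$.

Consider an epoch with target $D$. Let $x^{(i)}$ be the point $x$ after its $i$-th step, and let $t_i$ be the norm of the change in $z$ during that step. Put $e_i=f(x^{(i)})-f(c)+D$ and $\alpha_i=2/(i+1)$.

The linearization of $f$ at $y$ is at most $f(x^{(i-1)})$ at $x^{(i-1)}$, and at most $f(c)-D$ at the updated point $c+Dz$. Also $\|x^{(i)}-y\|=\alpha_iDt_i$. Inequality (A.1) of the Appendix therefore gives
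$$
e_i\le(1-\alpha_i)e_{i-1}+L(\alpha_iDt_i)^{1+\nu}.
$$
Multiply by $i(i+1)$ and sum over $i\le n$. With $V=\sum_{i\le n}t_i^2$, Hölder's inequality yields
$$
n^2e_n\le4LD^{1+\nu}n^{1-\nu}\sum_{i\le n}t_i^{1+\nu}\le4LD^{1+\nu}n^{3(1-\nu)/2}V^{(1+\nu)/2}.
$$
If step $n$ does not complete the epoch, then $e_n>\theta D$, and so
$$
n^q\le(4L/\theta)^pD^{q-1}V. \tag{6}
$$

Let $n_j$ be the number of steps of epoch $j$ that do not complete it, and let $V_j$ be the corresponding sum of squares. Then
$$
\sum_{j\le J}n_j=T-J\ge T/2,\qquad\sum_{j\le J}D_j\le\Gamma/\theta,\qquad\sum_{j\le J}V_j\le\|z\|^2,
$$
where $z$ is the final vector and the last bound is from Lemma 1. Take $q$-th roots in (6), sum over $j$, and apply Hölder's inequality again. Since $p+q-1=2$, we obtain
$$
(T/2)^q\le(4L/\theta)^p\Big(\sum_jD_j\Big)^{q-1}\sum_jV_j\le16\,\theta^{-2}L^p\Gamma^{q-1}\|z\|^2 . \tag{7}
$$

If $f(u)-f^*\le\theta\Gamma$, then $(u-c)/((1-\theta)\Gamma)$ belongs to $W((1-\theta)\Gamma)\subseteq W(D_J)$. By (5), $\|z\|\le2\|u-c\|/\Gamma$. Substituting this in (7) and using $q-3=-p$ proves (D). ∎

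We can now prove the theorem. The main point is that the distances appearing in (D), taken once per error scale, are square summable.

*Proof of Theorem 1.* Let $\Gamma_m=f(c_m)-f^*$, which is nonincreasing by Lemma 2. We may assume $\Gamma_0>0$. Define
$$
Q_m=2^{mq}(\Gamma_m/L)^p .
$$
Since $0\in\partial f(x^*)$, we have $\|g_0\|\le LR^\nu$ and $\Gamma_0\le\|g_0\|R\le LR^{1+\nu}$. Thus $Q_m\le4^mR^2$.

Assign to each stage one alternative of Lemma 3 that it satisfies. We always have $Q_{m+1}\le4Q_m$, and a stage of type (A) has $Q_{m+1}\le Q_m/2$. Summing these inequalities over finite ranges and passing to the limit gives
$$
\sum_mQ_m\le2R^2+8\sum_{m\text{ not of type (A)}}Q_m . \tag{8}
$$

*Type (B).* Here $Q_m\le4\cdot2^{-m}(\rho R^\nu)^p$. These stages contribute at most $8\max\{\rho,R\}^2$.

*Type (C).* Put $\Lambda=\log_+(R/\rho)$. Here $2^m\le64(\Lambda+m\log8)$, so $2^m\le C(1+\Lambda)$. These stages contribute at most $C(1+\Lambda)^2R^2$.

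*Type (D).* Lemma 2 gives $\|c_m-x^*\|\le R$, so the choice $u=x^*$ yields $Q_m\le2^{18}R^2$. Hence $Q_m$ is bounded over all stages not of type (A), and therefore over all stages. In particular, $\Gamma_m\to0$.

For $h\ge0$, define the finite sets and path lengths
$$
I_h=\{m:\ \theta^{h+1}\Gamma_0<\Gamma_m\le\theta^h\Gamma_0\},\qquad\ell_h=\sum_{m\in I_h}\|c_{m+1}-c_m\| .
$$
Omit the stages that do not move the anchor. The Cauchy–Schwarz inequality gives
$$
\ell_h^2\le\Big(\sum_{m\in I_h}\frac{\Gamma_m-\Gamma_{m+1}}{\Gamma_m}\Big)\Big(\sum_{m\in I_h}\frac{\Gamma_m\|c_{m+1}-c_m\|^2}{\Gamma_m-\Gamma_{m+1}}\Big).
$$
The first factor is at most $1/\theta$. By Lemma 2, the second factors sum over $h$ to at most $2R^2$. Thus
$$
\sum_h\ell_h^2\le64R^2 . \tag{9}
$$

Suppose $I_h$ contains a stage of type (D), and let $m'$ be the last one. Apply (D) to stage $m'$, taking for $u$ the first anchor whose error is at most $\theta^{h+2}\Gamma_0$. All moves from $c_{m'}$ to $u$ have indices in $I_h\cup I_{h+1}$, so
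$$
Q_{m'}\le2^{18}(\ell_h+\ell_{h+1})^2 .
$$
For $m\le m'$ in $I_h$, we have $Q_m\le\theta^{-2}2^{m-m'}Q_{m'}$. Summing over $m$ and then over $h$, and using (9), we find that the stages of type (D) contribute at most $CR^2$.

By (8), $\sum_mQ_m$ is bounded by the right side of (3). The anchor $c_m$ is a query of index at most $2^{m+1}-2$. Hence $\delta_k\le\Gamma_m$ for $2^{m+1}-2\le k<2^{m+2}-2$, and these indices contribute at most $8Q_m$ to the left side of (3). This proves (3).

Finally, since $\delta_k$ is nonincreasing,
$$
k^q\delta_k^p\le C\sum_{k/2\le t\le k}(t+1)^{q-1}\delta_t^p\longrightarrow0,
$$
and $q/p=(1+3\nu)/2$. ∎

**Remark 1.** Take $\rho=R$ and $\tau>0$. By (3), at most $C\tau^{-p}$ of the horizons $k=1,2,4,8,\dots$ satisfy $\delta_k\ge\tau LR^{1+\nu}k^{-(1+3\nu)/2}$. Thus, in any dimension, one function can keep Algorithm 2 near the worst-case rate on only a bounded number of time scales.

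## 3. Lower Bounds at Every Iteration

**Theorem 2.** *Let $\mathcal H$ be infinite-dimensional and let $\nu\in[0,1]$. Every curve with $S_\nu(\varepsilon/L)\le2^{-13}R^2$ is unavoidable for $\mathscr F_\nu(L,R)$.*

Together with Theorem 1, this gives the characterization.

**Corollary 1.** *Let $\mathcal H$ be infinite-dimensional. Let $R_*(\varepsilon)$ be the infimum of the radii $R$ for which $\varepsilon$ is unavoidable for $\mathscr F_\nu(L,R)$, with $\inf\emptyset=\infty$. Then*
$$
C^{-1}S_\nu(\varepsilon/L)\le R_*(\varepsilon)^2\le2^{13}S_\nu(\varepsilon/L).
$$
*If $S_\nu(\varepsilon)=\infty$, then Algorithm 2 has $\liminf_k\delta_k/\varepsilon_k=0$ on every function of every class $\mathscr F_\nu(L,R)$.*

*Proof.* The left inequality is Theorem 1 with $\rho=R$, and the right inequality is Theorem 2. In the last claim, a positive lower limit would contradict $S_\nu(\delta)<\infty$. ∎

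For example, a curve of order $k^{-(1+3\nu)/2}(\log k)^{-\beta}$ is unavoidable for some finite radius exactly when $\beta>(1+\nu)/2$. Likewise, no first-order method can guarantee (2) in Hilbert space with $\log\log k$ replaced by $(\log\log k)^\beta$ for any $\beta>1$.

The hard function is a smoothed maximum of affine functions, as in [5, 9, 14]. We give each affine piece its own slope and its own amount of smoothing, which lets one function follow a prescribed curve. Translate so that $x_0=0$, and let $K=\{k:\varepsilon_k>0\}$.

**Lemma 4.** *Let $\mathcal H$ be infinite-dimensional. Let $u_k,d_k,s_k$ $(k\in K)$ be positive numbers with $\sup_ks_k<\infty$ and $\sum_ku_k^2/s_k^2<\infty$. Assume that*
$$
u_k-d_k/2>\varepsilon_k,\qquad u_k-d_k>u_{k+1}\quad\text{whenever }k+1\in K. \tag{10}
$$
*For every first-order method and $\eta\in(0,1)$, there are orthonormal vectors $e_k$ and a continuous convex function $f$ with the following properties.*

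1. *$f$ has a minimizer with $\|x^*\|^2=\sum_ku_k^2/s_k^2$.*
2. *At each $x$, the unique subgradient is $g(x)=\sum_k\lambda_k(x)s_ke_k$, where $\lambda_k(x)\ge0$ and $\sum_k\lambda_k(x)\le1$. Moreover,*
$$
\langle g(x)-g(x'),x-x'\rangle\ge\sum_k\frac{d_k}{s_k^2}\langle g(x)-g(x'),e_k\rangle^2 . \tag{11}
$$
3. *With probability at least $1-\eta$, the method has $\delta_k\ge\varepsilon_k$ for all $k$.*

*Proof.* For orthonormal vectors $e_k$ to be chosen, define
$$
f(x)=\max_{\lambda\ge0,\ \sum_k\lambda_k\le1}\ \sum_{k\in K}\Big[\lambda_k\big(u_k+s_k\langle e_k,x\rangle\big)-\frac{d_k}2\lambda_k^2\Big]. \tag{12}
$$
The feasible set is compact in the product topology. If $K$ is infinite, then $u_k$, $d_k$ and $s_k\langle e_k,x\rangle$ tend to zero, so the objective is continuous in that topology. It is also strictly concave. Hence there is a unique maximizer $\lambda(x)$.

The function $f$ is convex, Lipschitz and nonnegative. It vanishes at $x^*=-\sum_k(u_k/s_k)e_k$, which proves item 1.

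The vector $g(x)$ is a subgradient. Adding the optimality conditions for $\lambda(x)$ and $\lambda(x')$ gives (11). Since $g$ is bounded, (11) shows that each coordinate of $g$ is continuous, so $g$ is continuous into the weak topology. For any subgradient $\tilde g$ at $x$ and any $v$, monotonicity gives
$$
\langle\tilde g,v\rangle\le\langle g(x+tv),v\rangle\longrightarrow\langle g(x),v\rangle\qquad(t\downarrow0).
$$
Thus $\tilde g=g(x)$, which proves item 2.

By (10), we can choose a positive nonincreasing sequence $\tau_k$ with $\tau_k\le u_k-d_k/2-\varepsilon_k$, and with $2\tau_k<u_k-d_k-u_{k+1}$ whenever $k+1\in K$. Let $f_k$ be the function (12) with the extra constraints $\lambda_j=0$ for $j>k$. Suppose that
$$
s_j|\langle e_j,x\rangle|\le\tau_j\qquad\text{for all }j\ge k. \tag{13}
$$
If $\lambda_j(x)>0$ for some $j>k$, then moving mass from $j$ to $k$ increases the objective at rate at least
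$$
(u_k-\tau_k-d_k)-(u_{k+1}+\tau_k)>0,
$$
which is impossible. Hence $f$ and $f_k$ have the same value and subgradient at $x$. Taking $\lambda_k=1$ in (12) also shows that $f(x)\ge\varepsilon_k$.

It remains to choose the vectors. Consider the auxiliary run in which query $\tilde x_t$ is answered using $f_t$. The queries $\tilde x_0,\dots,\tilde x_k$ depend only on the seed and on $e_0,\dots,e_{k-1}$. By Bessel's inequality, their coordinates along a fixed infinite orthonormal sequence tend to zero for every seed, and hence in probability. We can therefore choose $e_k$ to be an unused member of that sequence with
$$
\mathbb P\Big(\max_{t\le k}s_k|\langle e_k,\tilde x_t\rangle|>\tau_k\Big)\le\eta\,2^{-k-1}.
$$
This choice does not depend on the realized seed.

With probability at least $1-\eta$, none of these events occurs. Then (13) holds at $\tilde x_k$ for every $k\in K$. By induction, the run on $f$ agrees with the auxiliary run, and $f(x_k)\ge\varepsilon_k$ for all $k$. Since $f^*=0$ and $\varepsilon$ is nonincreasing, item 3 follows. ∎

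*Proof of Theorem 2.* We first replace $\varepsilon$ by a majorant that decreases at a definite rate:
$$
\bar\varepsilon_k=(k+1)^{-1/4}\sup_{j\ge k}\,(j+1)^{1/4}\varepsilon_j .
$$
Split the supremum into dyadic blocks. Since $p/4\le1/2$,
$$
\bar\varepsilon_{n-1}^{\,p}\le\sum_{m:\,2^{m+1}>n}(2^{m+1}/n)^{1/2}\,\varepsilon_{2^m-1}^p .
$$
Using $\sum_{n<M}n^{q-1}(M/n)^{1/2}\le2M^q$, we get
$$
S_\nu(\bar\varepsilon)\le8\sum_m2^{mq}\varepsilon_{2^m-1}^p\le32\,S_\nu(\varepsilon). \tag{14}
$$
The last inequality compares the $m$-th term with the terms of $S_\nu(\varepsilon)$ having $2^{m-1}<k+1\le2^m$.

For $k\in K$, set
$$
u_k=2\bar\varepsilon_k,\qquad d_k=\frac{u_k}{16(k+1)},\qquad s_k=\big(\tfrac L2\,d_k^{\,\nu}\big)^{1/(1+\nu)} .
$$
The sequence $s_k$ is bounded. Since $(k+1)^{1/4}u_k$ is nonincreasing,
$$
u_{k+1}\le u_k\Big(1-\frac1{4(k+2)}\Big)<u_k-d_k .
$$
Also $u_k-d_k/2>u_k/2\ge\varepsilon_k$, so (10) holds. By (14),
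$$
\sum_k\frac{u_k^2}{s_k^2}=\sum_k\big(16(k+1)\big)^{\nu p}\Big(\frac{4\bar\varepsilon_k}L\Big)^p\le256\,S_\nu(\bar\varepsilon/L)\le R^2 .
$$

It remains to check the Hölder condition for the function of Lemma 4. Put $t=\|g(x)-g(x')\|$. If $\nu=0$, all subgradients have norm at most $L/2$, so $t\le L$.

Let $\nu>0$ and $t>0$. On the coordinates with $s_k\le t/2$, both subgradients are nonnegative and have norm at most $t/2$. These coordinates therefore contribute at most $t^2/2$ to $t^2$. On every other coordinate,
$$
d_k/s_k^2=(2/L)^{1/\nu}s_k^{1/\nu-1}\ge(2/L)^{1/\nu}(t/2)^{1/\nu-1}.
$$
Now (11) gives
$$
t\|x-x'\|\ge(2/L)^{1/\nu}(t/2)^{1/\nu-1}\,t^2/2=t\,(t/L)^{1/\nu}.
$$
Hence $t\le L\|x-x'\|^\nu$, and $f\in\mathscr F_\nu(L,R)$. ∎

**Remark 2.** Some assumption on the dimension is necessary, because cutting-plane methods converge geometrically in a fixed $\mathbb R^n$. For deterministic methods and curves supported on $\{0,\dots,N\}$, the proof works whenever $n\ge2N+2$. One simply chooses $e_k$ orthogonal to $\tilde x_0,\dots,\tilde x_k$ and $e_0,\dots,e_{k-1}$.

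## 4. Exact Thresholds for Smooth and Nonsmooth Objectives

At the two ends of the scale, the constants in Corollary 1 can be removed. For a curve with support $K$, define
$$
E(\varepsilon)=\inf\Big\{\sum_{k\in K}\frac{u_k^2}{u_k-v_k}\ :\ u_0>v_0\ge u_1>v_1\ge\cdots\ge0,\quad\frac{u_k+v_k}2\ge\varepsilon_k\Big\}, \tag{15}
$$
where $u$ and $v$ are indexed by $K$. This is a convex program in scalar variables.

**Theorem 3.** *Let $\mathcal H$ be infinite-dimensional and let $\varepsilon$ be a curve.*

1. *For $\mathscr F_1(L,R)$, the curve is unavoidable if $E(\varepsilon)<LR^2$, and is not unavoidable if $E(\varepsilon)>LR^2$.*
2. *For $G$-Lipschitz convex functions with a minimizer within distance $R$ of $x_0$, the curve is unavoidable if $\sum_k\varepsilon_k^2<G^2R^2$, and is not unavoidable if $\sum_k\varepsilon_k^2>G^2R^2$.*

*In both negative cases, a deterministic method with predetermined coefficients, depending on $\varepsilon$, has $\delta_k<\varepsilon_k$ for some $k$ on every function of the class.*

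Curves that are constant on $\{0,\dots,N\}$ and zero afterwards correspond to the fixed-horizon problems solved in [5, 7, 11]. For example, $E(1,1,0,\dots)=8$, which gives the known value $LR^2/8$ for $N=1$.

For the smooth case, divide $f$ by $L$ so that $L=1$. For a sequence $x_k$, write
$$
g_k=\nabla f(x_k),\qquad U_k=f(x_k)-f^*+\tfrac12\|g_k\|^2,\qquad V_k=f(x_k)-f^*-\tfrac12\|g_k\|^2 .
$$
Inequality (A.2) gives $V_k\ge0$ and
$$
U_k\le\langle g_k,x_k-x^*\rangle,\qquad U_k-V_{k-1}\le\langle g_k,x_k-(x_{k-1}-g_{k-1})\rangle . \tag{16}
$$
The next lemma is a weighted form of the analysis of the generalized optimized gradient method [12].

**Lemma 5.** *Let $a_k>0$ and $B_k,w_k\ge0$, with $B_{-1}=0$, satisfy*
$$
a_k+B_{k-1}=B_k+w_k,\qquad a_k^2=2B_k+w_k. \tag{17}
$$
*Starting from $z_0=x_0$, define*
$$
z_{k+1}=z_k-a_kg_k,\qquad x_{k+1}=\frac{B_k(x_k-g_k)+a_{k+1}z_{k+1}}{B_k+a_{k+1}} .
$$
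*Then $\sum_kw_k(f(x_k)-f^*)\le R^2/2$ for every $f\in\mathscr F_1(1,R)$.*

*Proof.* Add the inequalities (16) with weights $a_k$ and $B_{k-1}$, omitting the second when $k=0$. By the definition of $x_k$,
$$
\begin{aligned}
(a_k+B_{k-1})U_k-B_{k-1}V_{k-1}&\le a_k\langle g_k,z_k-x^*\rangle\\
&=\tfrac12\|z_k-x^*\|^2-\tfrac12\|z_{k+1}-x^*\|^2+\tfrac12a_k^2\|g_k\|^2 .
\end{aligned}
$$
By (17),
$$
(a_k+B_{k-1})U_k-\tfrac12a_k^2\|g_k\|^2=B_kV_k+w_k(f(x_k)-f^*).
$$
Summing over $k$ and using $V_k\ge0$ proves the claim. ∎

*Proof of Theorem 3.* **Item 1, lower bound.** Take $L=1$ and suppose $E(\varepsilon)<R^2$. Choose a feasible pair $(u,v)$ whose objective value is below $R^2$. For small $\sigma>0$, apply Lemma 4 with
$$
u_k'=(1+\sigma)u_k,\qquad d_k=u_k-v_k,\qquad s_k=\sqrt{d_k}.
$$
We have $u_k'-d_k=v_k+\sigma u_k>u_{k+1}'$ and $u_k'-d_k/2>\varepsilon_k$, so (10) holds. For small $\sigma$, the minimizer has norm at most $R$. By (11), the gradient is $1$-Lipschitz.

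**Item 1, upper bound.** Suppose $E(\varepsilon)>R^2$. For $N\in K$, let $E_N$ be the value of (15) restricted to the indices $k\le N$. A feasible pair of objective value at most $M$ satisfies
$$
\varepsilon_k\le u_k\le M,\qquad u_k-v_k\ge\varepsilon_k^2/M .
$$
Hence $E_N$ is attained. If $E_N\le R^2$ for all $N\in K$, these bounds, a diagonal subsequence and Fatou's lemma would give $E(\varepsilon)\le R^2$. We may therefore fix $N$ with $E_N>R^2$.

Let $(u,v)$ attain $E_N$, and put $u_{N+1}=0$ and $a_k=u_k/(u_k-v_k)$. Near this point the objective is smooth, and the constraints are the linear inequalities $v_k\ge u_{k+1}$ and $(u_k+v_k)/2\ge\varepsilon_k$. Let $B_k\ge0$ and $w_k\ge0$ be their Lagrange multipliers for one half of the objective. Stationarity in $u_k$ and in $v_k$ reads
$$
a_k-\tfrac12a_k^2+B_{k-1}-\tfrac12w_k=0,\qquad\tfrac12a_k^2-B_k-\tfrac12w_k=0 .
$$
These equations are equivalent to (17).

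The objective is homogeneous of degree one. Euler's identity and complementary slackness therefore give $E_N/2=\sum_{k\le N}w_k\varepsilon_k$. The method of Lemma 5 then satisfies
$$
\sum_{k\le N}w_k\delta_k\le R^2/2<\sum_{k\le N}w_k\varepsilon_k,
$$
so $\delta_k<\varepsilon_k$ for some $k\le N$.

**Item 2.** If $\sum_k\varepsilon_k^2<G^2R^2$, apply Lemma 4 with
$$
s_k=G,\qquad u_k=\varepsilon_k+\sigma2^{-k},\qquad d_k=\sigma2^{-k-2}.
$$
Condition (10) holds, the function is $G$-Lipschitz, and $\|x^*\|\le R$ for small $\sigma>0$.

Conversely, use the subgradient method $x_{k+1}=x_k-\varepsilon_kg_k/G^2$. If $\delta_k\ge\varepsilon_k$ for all $k$, then
$$
\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\varepsilon_k^2/G^2
$$
for all $k$. This forces $\sum_k\varepsilon_k^2\le G^2R^2$. ∎

We can now find the best constant in the summability estimate behind (2).

**Corollary 2.** *In infinite dimension,*
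$$
\inf_{\text{methods}}\ \sup_{f\in\mathscr F_1(L,R)}\ \mathbb E\sum_{k\ge0}k\,\delta_k=2LR^2,
$$
*and a deterministic method attains the infimum.*

*Proof.* Take $L=1$ and $\kappa=(3+\sqrt5)/2$, so that $\kappa^2=3\kappa-1$. The sequences
$$
a_k=\frac{k+\kappa}2,\qquad B_k=\frac{(k+1)(k+2\kappa-2)}8,\qquad w_k=\frac{k+\kappa+1}4
$$
satisfy (17). Lemma 5 gives the upper bound.

For the lower bound, take $u_k=(k+1)^{-\beta}$, $v_k=u_{k+1}$ and $\varepsilon_k=(u_k+v_k)/2$. Uniformly for $\beta\in(2,3]$,
$$
E(\varepsilon)\le\frac1\beta\sum_{n\ge1}n^{1-\beta}+O(1),\qquad\sum_kk\varepsilon_k=\sum_{n\ge1}n^{1-\beta}+O(1).
$$
Rescale $\varepsilon$ so that $E(\varepsilon)$ is just below $R^2$, and apply Theorem 3. Letting $\eta\downarrow0$ and $\beta\downarrow2$ proves the claim. ∎

### 4.1 One Method for All Smooth Curves

The method in Theorem 3 depends on the curve. If exact minimization over a plane is available, a single monotone method obeys the exact law. Subspace searches were used in a similar way for fixed-horizon bounds in [6]. In this subsection only, $k$ counts iterations, and the cost of the plane searches is not included.

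Take $L=1$. For $k\ge1$, put
$$
r_k=x_0-\sum_{i<k}\frac{f(x_i)+\frac12\|g_i\|^2}{\|g_i\|^2}\,g_i,\qquad h_k=\sum_{i<k}\frac{g_i}{\|g_i\|^2}.
$$
Let $x_k$ minimize $f$ over the affine hull of $x_{k-1}-g_{k-1}$, $r_k$ and $r_k+h_k$. If a gradient vanishes, the method stays at that point.

**Proposition 1.** *Let $f\in\mathscr F_1(1,R)$ with $f(x_0)>f^*$, and suppose these plane minimizers exist. Then $f(x_k)$ is nonincreasing and $E(\delta)\le R^2$.*

*Proof.* Although the method does not know $f^*$, its search plane contains the point
$$
z_k=r_k+f^*h_k=x_0-\sum_{i<k}\frac{U_i}{\|g_i\|^2}\,g_i .
$$
The gradient $g_k$ is orthogonal to that plane. Thus (16) gives $U_k\le V_{k-1}$ and $U_k\le\langle g_k,z_k-x^*\rangle$. The latter also holds for $k=0$, with $z_0=x_0$. It follows that
$$
\|z_{k+1}-x^*\|^2\le\|z_k-x^*\|^2-\frac{U_k^2}{\|g_k\|^2}.
$$
Since $\|g_k\|^2=U_k-V_k$ and $f(x_k)-f^*=(U_k+V_k)/2$, the values decrease and $(U,V)$ is feasible for $E(\delta)$. Its objective value is at most $R^2$. ∎

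## 5. Conclusion

For convex functions with $\nu$-Hölder subgradients on an infinite-dimensional Hilbert space, a nonincreasing error curve can be forced on every first-order method exactly when $\sum_k(k^\nu\varepsilon_k)^{2/(1+\nu)}$ converges. For smooth functions, this shows that the summability estimate used for NSA in [18] is the precise limit of first-order methods. For nonsmooth functions, square summability is attainable without knowing the optimal value.

We have not optimized the constant in Theorem 1 or tested Algorithm 2 numerically. The exact threshold for $0<\nu<1$, and the corresponding characterization for stochastic and higher-order oracles, are not settled here.

## Appendix A. Standard Inequalities

Let $f\in\mathscr F_\nu(L,R)$, $g\in\partial f(x)$ and $g'\in\partial f(x')$. Since $f(x')-f(x)\le\langle g',x'-x\rangle$, the Hölder condition gives
$$
f(x')\le f(x)+\langle g,x'-x\rangle+L\|x'-x\|^{1+\nu}. \tag{A.1}
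$$
For $\nu=1$ we also use the following inequality [17, Theorem 2.1.5], whose proof is the same in any Hilbert space:
$$
f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\frac1{2L}\|\nabla f(x')-\nabla f(x)\|^2. \tag{A.2}
$$
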